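# Tight Bounds for Parameterized Local Search on Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold Adjustment and Cut Exchange ask whether changing at most $k$ cuts of a decision tree can bring its number of errors down to $t$. Harviainen, Sommer, and Sorge solved both problems in $(D+1)^{2d}\cdot|\mathcal I|^{O(1)}$ time, where $d$ is the number of features, $D$ the domain size, and $|\mathcal I|$ the input size. We improve this to $\lfloor (D+1)^2/4\rfloor^{d}\cdot|\mathcal I|^{O(1)}$. For every fixed $D\ge2$, the new base is optimal unless satisfiability of arbitrary Boolean formulas can be decided exponentially faster than by exhaustive search. We also make their algorithm for small trees and few errors single-exponential, and we answer their three open questions on specific parameter combinations.

## 1 Introduction

A decision tree classifies an example by comparing its features with a sequence of thresholds. Such trees are usually built greedily, so one may hope to improve them by revising a few cuts afterwards. Harviainen, Sommer, and Sorge [6] formalized this task in two ways. In Threshold Adjustment a revised cut receives a new threshold, and in Cut Exchange it may also receive a new feature. Their main algorithm is a dynamic program over the boxes of the feature space, with exponential factor $(D+1)^{2d}$. Similar programs with factor $D^{2d}$ are known for learning [8] and pruning [7]. We know of no later improvement.

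We determine the right base for local search. It is

$$\beta(D):=\left\lfloor (D+1)^2/4\right\rfloor .$$

For $D=2,3,4,5$, the bases $9,16,25,36$ thus become $2,4,6,9$. The upper bound comes from a short count of the boxes that contain an example. Most of the work goes into showing that this count is the true limit, for both problems and every $D$.

Such limits have traditionally been derived from the exponential time hypothesis or its strong form. A refutation of these hypotheses was announced in October 2026 [12] (see also [10]), and we use neither. Instead, we prove that any base below $\beta(D)$ would decide satisfiability of formulas with $N$ variables, size $m$, and arbitrary nesting in $2^{\gamma N}m^{O(1)}$ time for some $\gamma<1$. To our knowledge, the new algorithms for bounded-width CNF formulas do not yield such a bound. Abboud et al. [1] advocated expressive satisfiability problems of this kind as a basis for lower bounds, and Lampis [9] related them to structural parameters.

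Table 1 lists our results. Here $s$ is the size of the tree and $\ell=s-k$. The last three rows answer the questions in [6, Figure 2 and Section 7].

| Problem | Parameter | Previous result [6] | This paper |
|---|---|---|---|
| both | $d+D$ | $(D+1)^{2d}$ | $\beta(D)^d$, conditionally optimal (Thm. 4.1, Cor. 3.2) |
| Adjustment | $s+t$ | $s^{O(s+t)}$ | $2^{O(s+t)}$ (Cor. 4.4) |
| Exchange | $d+s+t$ | $s^{O(s+t)}d^k$ | $2^{O(s+t)}d^k$ (Cor. 4.4) |
| Adjustment | $\ell+t+D$ | XP open | XP (Cor. 4.4) |
| both | $d+k+t$ | FPT open | W[1]-hard, even if $t=0$ (Thm. 5.2) |
| Adjustment | $d+\ell+t$ | FPT open | W[1]-hard, even if $\ell=0$ (Thm. 5.3) |

*Table 1: Overview, with polynomial factors omitted.*

Section 2 fixes notation. Section 3 gives the reduction from formula satisfiability, Section 4 the algorithms, and Section 5 the W[1]-hardness results. There are three main technical ingredients. **(1)** A parity gadget forces a tree to follow the quantifier order of a game, even when all of its cuts may be exchanged. **(2)** A recursive binary search that always probes the lighter subtree is nested only logarithmically deep. **(3)** Vertex selection can be encoded by *where* in a long path an operation or an error is spent. Statements marked with ★ are proved in the appendix.

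## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. Logarithms have base two. Our terminology follows [6].

**Decision trees.** The training data is a collection $E$ of $n$ *examples* in $\mathbb R^d$, each red or blue. As in [6, 7], examples may be repeated. A decision tree is an ordered binary tree with colored leaves. Each inner node is a *cut* "$f\le x$", which sends an example $e$ left if $e[f]\le x$ and right otherwise. An example is an *error* if its leaf has the other color. The *size* $s$ is the number of cuts. The *spine* is the path from the root that always continues to the right.

The points reaching a node form a product of intervals. Also, if two correctly classified examples of different colors differ only in feature $f$, then their paths split at a cut in $f$.

**Local search.** A threshold adjustment changes the threshold of one cut. A cut exchange may change both its threshold and its feature. Leaves may be recolored for free.

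> **Threshold Adjustment / Cut Exchange**
> *Input:* Training data $E$, a decision tree $T$, and $k,t\in\mathbb N$.
> *Question:* Can at most $k$ adjustments / exchanges turn $T$ into a tree with at most $t$ errors?

We assume $k\le s$ and $t\le n$. An example is *heavy* if it comes in $t+1$ copies. Every solution classifies all heavy examples correctly.

**Reasonability.** A tree is *reasonable* [7] if every leaf receives an example and carries a majority color of its examples. All input trees in our reductions are reasonable. We always color their leaves by majority, so we only need to check that no leaf is empty. As in [6], solutions need not be reasonable.

**Parameterized complexity.** See [3] for FPT, XP, and W[1]-hardness. The *domain size* $D$ is the largest number of values taken by one feature. We put $\ell=s-k$, and $\delta_{\max}$ is the largest number of features in which a red and a blue example differ.

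## 3 From Formula Satisfiability to Local Search for Decision Trees

A *De Morgan formula* is built from literals by binary AND and OR gates. We encode its variables at a rate of almost $\log\beta(D)$ variables per feature.

**Theorem 3.1 (★).** *Fix $D\ge2$ and one of the two problems. Given a De Morgan formula $\Phi$ with $N$ variables and depth $h$, one can compute in $2^{O(\sqrt N+h)}$ time an instance with domain size $D$, $\ell=0$, and*

$$d\le \frac{N}{\log\beta(D)}+O(\sqrt N\log N+h)$$

*that is a yes-instance if and only if $\Phi$ is satisfiable.*

An assignment is stored in a box around the origin, using both endpoints of each interval. Backurs et al. [2] also encode choices in both endpoints, for maximum-weight boxes. Blocks of variables are represented by words of equal sum, extending an idea of Cygan et al. [4] for Hitting Set. Below the cuts that select the box, the tree evaluates $\Phi$ using only $O(h)$ further features.

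**Corollary 3.2.** *Fix $D\ge2$ and $0<\varepsilon<1$. Suppose that Threshold Adjustment or Cut Exchange can be solved in $(\beta(D)-\varepsilon)^d\cdot|\mathcal I|^{O(1)}$ time on instances with domain size $D$ and $\ell=0$. Then, for some $\gamma<1$, satisfiability of Boolean formulas with $N$ variables and size $m$ can be decided in $2^{\gamma N}m^{O(1)}$ time.*

*Proof.* By Spira's theorem [15], a formula of size $m$ can be converted in polynomial time into an equivalent De Morgan formula of depth $O(\log m)$. Apply Theorem 3.1 and then the assumed algorithm. This takes $2^{\gamma' N+O(\sqrt N\log N)}m^{O(1)}$ time, where $\gamma'=\log(\beta(D)-\varepsilon)/\log\beta(D)<1$. Choose $\gamma\in(\gamma',1)$. ∎

## 4 Faster Algorithms for Threshold Adjustment and Cut Exchange

In this section we replace values by their ranks. Thus all examples lie in $[D]^d$, and all thresholds may be taken from $[0,D]$.

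**The parameter $d+D$.** We keep the recurrence of [6, Theorems 4.1 and 4.2] but evaluate it only on boxes that contain an example. Discarding subproblems with too few examples is familiar from the DL8 learning algorithm of Nijssen and Fromont [11].

**Theorem 4.1.** *Threshold Adjustment and Cut Exchange can be solved in $\beta(D)^d\cdot|\mathcal I|^{O(1)}$ time.*

*Proof.* A *box* is a product of $d$ subintervals of $[D]$. It is *occupied* if it contains an example. A value $r\in[D]$ lies in exactly $r(D+1-r)\le\beta(D)$ intervals. Hence there are at most $n\beta(D)^d$ occupied boxes. We list them example by example and store them in a trie.

For a node $v$, a box $B$, and $j\in[0,k]$, let $Q[v,B,j]$ be the least number of errors that the subtree at $v$ can make on the examples in $B$ after at most $j$ operations. If $B$ is not occupied, this value is $0$ and is not stored. If $v$ is a leaf, it is the smaller of the numbers of red and blue examples in $B$.

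Let $v$ have left child $u$ and right child $w$. An *option* at $v$ is either the present cut, with cost $c=0$, or a cut obtainable by one operation, with cost $c=1$. Each option splits $B$ into two possibly empty boxes $B_{\le}$ and $B_>$, after which the subtrees are independent. Therefore

$$Q[v,B,j]=\min_{\text{options}}\ \min_{j_1+j_2+c=j}\big(Q[u,B_\le,j_1]+Q[w,B_>,j_2]\big).$$

We fill the table from the leaves upwards and accept if $Q[\mathrm{root},[D]^d,k]\le t$. At most $(2s+1)(k+1)n\beta(D)^d$ entries are stored, and each takes polynomial time. ∎

The same time bound holds for learning a tree with at most $s\le n$ cuts and $t$ errors. Drop $v$ from the table, let every cut cost $1$, and allow a leaf in every entry. This also improves the factor $D^{2d}$ of Kobourov et al. [8, Theorem 3.1].

**The parameters $s+t$ and $\ell+t+D$.** The algorithm of [6, Theorem 4.4] guesses the modified cuts and the errors per leaf. It then finds the thresholds by the recursive binary search of Ordyniak and Szeider [13], which always probes the left subtree. We probe the subtree with fewer unknown thresholds. The analysis counts light edges as in Sleator and Tarjan [14]; a related asymmetric recursion was used by Ehrenfeucht and Haussler [5].

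**Theorem 4.2.** *Let $L=\lceil\log(D+1)\rceil$. Threshold Adjustment can be solved in time*

$$\binom sk\binom{s+t}{t}(k+1)^{\log L}\cdot|\mathcal I|^{O(1)}.$$

*Proof.* We try every set $A$ of $k$ cuts and every assignment of nonnegative integers $t_z$ with sum $t$ to the $s+1$ leaves $z$. There are $\binom sk\binom{s+t}t$ such guesses.

Fix a guess. Call $X\subseteq E$ *feasible at $v$* if the thresholds of the cuts in $A$ and the leaf colors can be chosen so that, when $X$ is fed into the subtree at $v$, each leaf $z$ makes at most $t_z$ errors. The empty set is feasible, and so is every subset of a feasible set. We have a yes-instance exactly if $E$ is feasible at the root for some guess.

We test feasibility recursively. At a leaf, we count colors. At a cut outside $A$, we split $X$ and call each child once.

At a cut $v\in A$, let the *light* child $u$ be the one whose subtree has fewer cuts from $A$, breaking ties to the left. Let $w$ be the other child. Suitably ordered, the $D+1$ thresholds send to $u$ a chain of sets

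$$\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_D=X.$$

Binary search finds the largest $j$ such that $X_j$ is feasible at $u$, using at most $L$ calls to $u$. We then call $w$ once, on $X\setminus X_j$, and return its answer. A positive answer is clearly correct. Conversely, if some index $i$ works for both children, then $i\le j$. Hence $X\setminus X_j\subseteq X\setminus X_i$ is feasible at $w$.

For the running time, let $\alpha(v)$ count the cuts from $A$ in the subtree at $v$. If $u$ is the light child of $v\in A$, then $\alpha(u)+1\le(\alpha(v)+1)/2$. So a path from the root contains at most $\log(k+1)$ light children. A light child is called at most $L$ times per call of its parent, and any other child at most once. Thus each node is called at most $L^{\log(k+1)}=(k+1)^{\log L}$ times. ∎

**Corollary 4.3.** *Cut Exchange can be solved in $d^k$ times the running time of Theorem 4.2.*

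*Proof.* Additionally guess the features of the cuts in $A$. ∎

**Corollary 4.4.**

1. *Threshold Adjustment can be solved in $2^{O(s+t)}\cdot|\mathcal I|^{O(1)}$ time, and Cut Exchange in $2^{O(s+t)}d^k\cdot|\mathcal I|^{O(1)}$ time.*
2. *Threshold Adjustment can be solved in $(s+1)^{\ell+t+\log L}\cdot|\mathcal I|^{O(1)}$ time. In particular, it is in XP for $\ell+t+D$.*

*Proof.* The product of the two binomial coefficients is at most $2^{2s+t}$. Moreover,

$$\log L\cdot\log(k+1)\le\log^2L+\log^2(k+1)=O(L+k),$$

and $2^{O(L)}$ is polynomial in $|\mathcal I|$. This gives the first claim. For the second, use $\binom sk=\binom s\ell\le(s+1)^\ell$ and $\binom{s+t}t\le(s+1)^t$. ∎

## 5 Hardness Results for the Remaining Parameters

Both problems are FPT for $d+s+t$, and $s=k+\ell$. We show that $k$ cannot take the place of $s$ in either problem, and that $\ell$ cannot do so in Threshold Adjustment. For Cut Exchange the latter is known [6, Theorem 5.1].

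We reduce from Multicolored Independent Set, which is W[1]-hard for the number $\kappa$ of classes [3]. The input is a graph with classes $V_i=\{v_i^1,\dots,v_i^p\}$ for $i\in[\kappa]$, with edges only between different classes. We seek an independent set with one vertex per class. Both reductions use two features per class, an encoding adapted from [6, 7].

Let $F=\{x_1,y_1,\dots,x_\kappa,y_\kappa\}$ and $H=p+1$. The *reach* of a vertex is

$$\rho(v_i^a,x_i)=a,\qquad \rho(v_i^a,y_i)=H-a,\qquad \rho(v_i^a,f)=0\ \text{ for all other } f\in F.$$

Let $o$ be the point with value $H$ in all features of $F$. We write $\langle f\mapsto r\rangle$ for $o$ with feature $f$ set to $r$, and similarly for several features. The *targets* are the points $\langle f\mapsto1\rangle$ for $f\in F$ and, for each edge $\{v_i^a,v_j^b\}$, the point

$$\langle x_i\mapsto a+1,\ y_i\mapsto H-a+1,\ x_j\mapsto b+1,\ y_j\mapsto H-b+1\rangle .$$

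A vertex $v$ *covers* a target $u$ if $u[f]\le\rho(v,f)$ for some $f\in F$.

**Observation 5.1.** *A set of at most $\kappa$ vertices covers all targets if and only if it is a multicolored independent set.*

*Proof.* The targets $\langle x_i\mapsto1\rangle$ and $\langle y_i\mapsto1\rangle$ are covered exactly by the vertices of $V_i$. This forces one vertex per class. The target of an edge $\{v_i^a,v_j^b\}$ is covered exactly by the vertices of $(V_i\cup V_j)\setminus\{v_i^a,v_j^b\}$. ∎

**The parameter $d+k+t$.** The reductions in [6] select a vertex with $2(p-1)$ operations. We need only two. Each vertex has two cuts of its own, and their side subtrees restrict the feature, the threshold, and the order of the modified cuts. The result strengthens [6, Theorem 5.2], where $k$ is unbounded and $\delta_{\max}=20$.

**Theorem 5.2 (★).** *Threshold Adjustment and Cut Exchange are W[1]-hard for $d+k$, even if $t=0$ and $\delta_{\max}\le8$.*

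**The parameter $d+\ell+t$.** When all thresholds are free, selections must be paid for with errors. We add a feature that acts as a clock. Running the clock one step ahead costs one error and unlocks the cuts of the current vertex.

**Theorem 5.3 (★).** *Threshold Adjustment is W[1]-hard for $d+t$, even if $\ell=0$.*

## 6 Outlook

Barring faster formula satisfiability, $\beta(D)$ is the exact base for both local search problems. Our lower bound uses a positive error budget and a prescribed tree shape. It remains open whether $\beta(D)$ is optimal for every $D$ when $t=0$, or for learning a tree from scratch.

For fixed $\ell$ and $t$, Corollary 4.4 solves Threshold Adjustment in $|\mathcal I|^{O(\log\log|\mathcal I|)}$ time, even for unbounded $D$. Is polynomial time possible? Finally, our results are purely theoretical, and the light-child search has yet to be tested on benchmark data.

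## Appendix

### A.1 Proof of Theorem 3.1

**Outline.** Assume $h\ge1$ and view the evaluation of $\Phi$ as a game with $h$ rounds, starting at the output gate. In round $j$ we move to the child selected by a bit $b_j$ at an AND gate, and by a bit $y_j$ at an OR gate. At a literal we stay put. If $\Lambda_{b,y}$ denotes the final literal, then

$$\Phi(x)\iff\forall b_1\exists y_1\cdots\forall b_h\exists y_h:\ \Lambda_{b,y}(x).\tag{1}$$

Our tree first selects $x$. It then alternately branches on $b_j$ and selects $y_j$. Hidden constants may depend on $D$.

**Construction.**

*Features.* Let $a_+=\lceil(D-1)/2\rceil$ and $a_-=\lfloor(D-1)/2\rfloor$, so that $(a_++1)(a_-+1)=\beta(D)$. Let $g$ be a multiple of $\beta(D)$, to be fixed below. We use

- $g^2$ *variable features* with values in $\{-a_-,\dots,a_+\}$, split into $g$ bundles of size $g$,
- $4h$ *choice features* with values in $\{0,1\}$, and
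- $h+2$ *address features* $b_1,\dots,b_{h+2}$ with values in $\{0,1\}$.

A non-address feature $f$ has two *sides* $(f,+)$ and $(f,-)$. The *extent* of a point $e$ on $(f,\pm)$ is $\max\{0,\pm e[f]\}$. The *length* $a_\sigma$ of a side $\sigma$ is its largest possible extent. We discard sides of length $0$.

The sides are partitioned into *groups*. The positive sides of each bundle form a *variable group*, and so do its negative sides if $a_->0$. The sides of the choice features form $2h$ *choice groups* $Y_{j,\pi}$ of size two, where $j\in[h]$ and $\pi\in\{0,1\}$. All sides of a group $G$ have the same length $a_G$.

*Codewords.* A *word* on $G$ is an element of $[0,a_G]^G$, and words are compared coordinatewise. A word is a *codeword* if all $a_G+1$ symbols occur equally often. We use two properties.

- **(C1)** Every codeword has sum $|G|a_G/2$. In particular, distinct codewords are incomparable.
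- **(C2)** Every codeword has exactly $q_G:=|G|a_G/(a_G+1)$ entries smaller than $a_G$.

A choice group has the two codewords $01$ and $10$, which we let encode the bits $0$ and $1$.

A variable group has at least $(a_G+1)^g/(g+1)^{a_G+1}$ codewords. Indeed, there are at most $(g+1)^{a_G+1}$ vectors of symbol frequencies, and the uniform one has the largest multinomial coefficient. A variable group with $C$ codewords can *carry* up to $\lfloor\log C\rfloor$ variables, through a fixed surjection from its codewords onto their assignments.

Together, the variable groups can carry at least $g^2\log\beta(D)-O(g\log g)$ variables. We choose the least $g$ for which they can carry $N$, and distribute the variables of $\Phi$ among them. Then $g=O(\sqrt N)$ and $g^2\le N/\log\beta(D)+O(\sqrt N\log N)$.

*Examples.* An address $b\in\{0,1\}^{h+2}$ is *even* or *odd* according to its number of ones. The groups *relevant* for $b$ are all variable groups and the groups

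$$Y_j(b):=Y_{j,\,b_1\oplus\dots\oplus b_j}\qquad (j\in[h]).$$

Let $R$ be the sum of $|G|a_G/2$ over the relevant groups. It does not depend on $b$. Set $t=2^{h+1}R$.

For each even $b$ we create the following examples with address $b$. Unspecified extents are $0$, and $\Lambda_{b,y}$ refers to the first $h$ bits of $b$.

- A heavy blue *anchor*.
- For each side $\sigma$ of a relevant group and each $r\in[a_\sigma]$, one blue *toll example* with extent $r$ on $\sigma$.
- For each relevant group $G$ and each word $w$ on $G$ such that no codeword $c$ satisfies $w\le c$, a heavy red *code example* with extents $w$ on $G$.
- For each $y\in\{0,1\}^h$ and each codeword $c$ that falsifies $\Lambda_{b,y}$ on the group $G$ carrying its variable, a heavy red *literal example*. It has extents $c$ on $G$ and the codeword of $y_j$ on $Y_j(b)$ for all $j\in[h]$.

Finally, each blue example gets a heavy red *twin* that differs from it only in $b_{h+2}$. No example has positive extent on both sides of a feature, so all examples are well defined.

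*Trees.* Start with a complete binary tree with $h+2$ levels of cuts, called *forks*. The forks on level $j$ are "$b_j\le0$". Insert a path of *stage* $0$ above the root. For $j\in[h]$, insert a path of stage $j$ into each edge from a level-$j$ fork to a child. The stage-$0$ path is *responsible* for the variable groups. The stage-$j$ path reached by $b_1,\dots,b_j$ is responsible for $Y_j(b)$.

The nodes of these paths are called *peels*, and each has one leaf child. The peel *for $\sigma$ at $r$* sends to its leaf exactly the examples whose extent on $\sigma$ exceeds $r$. For $\sigma=(f,+)$ it is "$f\le r$" with the leaf on the right. For $\sigma=(f,-)$ it is "$f\le-r-1$" with the leaf on the left. Peels follow a fixed order of the sides, with positive sides first.

A *selection* assigns to each path a codeword $c$ for every group it is responsible for. It defines two trees:

- In $T^{\rm ad}$, each path has a peel for $\sigma$ at $c(\sigma)$ for every side $\sigma$ of its groups.
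- In $T^{\rm ex}$, the peels with $c(\sigma)=a_\sigma$ are omitted.

The trees $T^{\rm ad}$ of different selections differ only in thresholds. By (C2), all trees $T^{\rm ex}$ have the same ordered shape.

For Cut Exchange, the input is $T^{\rm ex}$ for an arbitrary selection. For Threshold Adjustment, it is $T^{\rm ad}$ with every peel moved to $r=0$. In both cases $k=s$. The leaf of each peel receives a toll example, and every other leaf receives an anchor or its twin. Hence both input trees are reasonable.

We have $d=g^2+5h+2$, the domain size is $D$, and the instance can be written down in $2^{O(g+h)}$ time.

**Correctness.**

$(\Rightarrow)$ Take a satisfying assignment $x$ and functions $y_j(b_1,\dots,b_j)$ witnessing (1). Encode them by a selection and take its tree $T^{\rm ad}$ or $T^{\rm ex}$, which is reachable because $k=s$. Color the bottom leaves of even addresses blue and all other leaves red.

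All examples with odd addresses are red and are classified correctly. An example with an even address $b$ is classified blue exactly if its extents are bounded by the selected codewords on all relevant groups. This holds for the anchor and fails for every code example. By (C1), it fails for exactly $R$ toll examples.

If it held for a literal example, then by (C1) its codewords would be the selected ones. Its literal would then be both reached in the game and false under $x$, which is impossible. So there are exactly $2^{h+1}R=t$ errors.

$(\Leftarrow)$ Let $T'$ be a solution. We keep the names fork and peel for the positions in $T'$.

*Step 1: Forks cut address features.* Call the anchors and their twins the *skeleton*. It has one heavy example per address, colored by parity, and these agree in all non-address features. So the skeleton examples reaching a node, if there are any, form a subcube of $\{0,1\}^{h+2}$. Each cut lowers the dimension by at most one, and no leaf can receive a subcube of positive dimension.

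Follow a skeleton example from the root. We claim that after $i$ forks its subcube has dimension at least $h+2-i$. Forks preserve this claim. At a peel we have $i\le h$, so the dimension is at least two. If the peel split the subcube or sent it to its leaf, that leaf would receive a subcube of positive dimension. Hence the whole subcube continues along the path, which proves the claim.

Thus every skeleton example passes $h+2$ forks. It ends in a subcube of dimension zero, so each of these forks splits its subcube, each along a different address feature. In particular, every fork and every peel is reached by skeleton examples.

*Step 2: The box of an anchor.* Let $b$ be even. For a side $\sigma$, consider the points with address $b$ whose other extents are $0$. Let $p^b(\sigma)\in[0,a_\sigma]$ be the largest extent on $\sigma$ for which such a point reaches the leaf of the anchor.

The region of this leaf is a product of intervals. So an example with address $b$ reaches it exactly if all its extents are bounded by $p^b$. The leaf is blue and thus contains no code example. Hence, on each relevant group, $p^b$ is bounded by a codeword.

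*Step 3: The features are in the intended order.* We claim that for $j\in[h]$ every level-$j$ fork cuts $b_j$, and that every peel cuts a feature of a group its path is responsible for. For Threshold Adjustment this holds by construction, so consider Cut Exchange.

Let $b$ be even. By Step 2 and (C2), each relevant group $G$ has at least $q_G$ sides $\sigma$ with $p^b(\sigma)<a_\sigma$. Each such side needs a cut in its feature on the path of the anchor, and one cut cannot serve both sides of a feature. By Step 1, these cuts are peels. The path has exactly $\sum_G q_G$ peels, summed over the relevant groups. Consequently, exactly one of its peels cuts a feature of $Y_j(b)$ for each $j\in[h]$, and all its other peels cut variable features.

All anchors pass stage $0$, and no choice group is relevant for all of them. So stage $0$ cuts only variable features. The $h$ later peels on the path of each anchor therefore cut choice features.

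We continue by induction on $i\in[h]$. Consider a peel of stage $i$, and let its feature belong to $Y_{j,\pi}$. By induction and Step 1, the forks above it fix the address bits in $J=[i-1]\cup\{i'\}$ for some $i'\ge i$. Some bit $z\in\{h+1,h+2\}$ lies outside $J$. Hence the anchor of some even address $b$ passes this peel, and $Y_{j,\pi}=Y_j(b)$. The earlier stages already cut $Y_1(b),\dots,Y_{i-1}(b)$, so $j\ge i$.

Suppose that a bit in $[j]$ lies outside $J$. Flipping it together with bit $z$ gives another anchor that passes the peel. For this anchor $Y_{j,\pi}$ is not relevant, a contradiction. Hence $[j]\subseteq J$. Since $|J|=i\le j$, we get $j=i=i'$, as claimed.

*Step 4: The boxes are codewords.* Suppose that a toll example does not reach the leaf of its anchor. The two have the same address, so they part at a peel, and the toll example enters the leaf of that peel. By Step 3, no cut on the way uses $b_{h+2}$. So its heavy red twin enters the same leaf, and the toll example is an error.

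For each even $b$ this yields $\sum_\sigma(a_\sigma-p^b(\sigma))$ errors, summed over the sides of the relevant groups. By Step 2 and (C1), the sum is at least $R$, with equality only if $p^b$ is a codeword on every relevant group. Since $t=2^{h+1}R$, equality holds for all even $b$.

*Step 5: Decoding.* By Step 3, the restriction of $p^b$ to the variable groups is determined by stage $0$. It therefore encodes one assignment $x$, independent of $b$. Likewise, the restriction to $Y_j(b)$ encodes a bit $y_j$ that depends only on $b_1,\dots,b_j$.

If $\Lambda_{b,y}(x)$ were false, a heavy red literal example would share the leaf of the anchor of $b$. So it is true for all even $b$. Every string $b_1,\dots,b_h$ extends to an even address, and hence $x$ satisfies $\Phi$ by (1). ∎

### A.2 Proof of Theorem 5.2

**Outline.** One instance serves both problems. We show that an independent set gives a solution using only adjustments, and that any solution using exchanges gives an independent set.

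**Construction.** The features are $F$, an *index* $z$, and a binary feature $w$. Set $k=2\kappa$ and $t=0$.

The *slots* are $(v_i^a,x_i)$ and $(v_i^a,y_i)$ for all vertices $v_i^a$. Number them from $1$ to $m=2\kappa p$ in lexicographic order of $(i,a)$, with $x_i$ before $y_i$.

*Examples.* A *pair at $u$ with index $j$* consists of two examples with values $u$ on $F$ and $z=j$: a red one with $w=0$ and a blue one with $w=1$. We create the following.

- A blue *anchor* at $o$ and a red example at each target, all with $z=m+2$ and $w=0$.
- A *guard* pair at $o$ with index $0$.
- For each slot $j=(v,f)$, *blocking* pairs with index $j$ at
  - **(B1)** $\langle f'\mapsto1\rangle$ for each $f'\in F\setminus\{f\}$,
  - **(B2)** $\langle f\mapsto\rho(v,f)+1\rangle$, and
  - **(B3)** $\langle x_i\mapsto1,y_i\mapsto1\rangle$ if $f=y_i$.
- For each slot $j=(v,f)$, *dummies* at $\langle f\mapsto j-m\rangle$: a pair with index $0$, a pair with index $m+1$, and the red half of a pair with index $j$.

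Red examples differ from $o$ in at most four features of $F$, and blue ones in at most two. So $\delta_{\max}\le8$, and $d=2\kappa+2$.

*Input tree.* The spine starts with the cuts "$f\le j-m$" for the slots $j=(v,f)$, in order. The left subtree at slot $j$ is a *filter* $K_j$. Two cuts in $z$ divide its examples into those with $z<j$, $z=j$, and $z>j$. The middle part is a leaf, and each outer part is split into two leaves by "$w\le0$".

The last cut of the spine is "$z\le m+1$". Its left child is a cut "$w\le0$" with two leaves, and its right child is a leaf.

The dummies of slot $j$ fill the five leaves of $K_j$. The guard pair and the anchor fill the last three leaves. So the tree is reasonable.

**Correctness.**

$(\Rightarrow)$ Let $S$ be a multicolored independent set. For each of the $2\kappa$ slots $(v,f)$ with $v\in S$, adjust the threshold to $\rho(v,f)$. Below each cut in $w$, color the left leaf red and the right leaf blue. Color the middle leaves of the filters red and the last leaf of the spine blue.

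No blocking pair with index $j$ enters $K_j$. For an unchanged slot this holds because its threshold is at most $0$. For a changed slot, the pairs (B1) and (B2) exceed the threshold, and the pair (B3) has left the spine at slot $j-1$. So middle leaves receive only red dummies.

All target examples enter filters by Observation 5.1, so the anchor reaches the last leaf alone. The color of every other example is determined by $w$. Thus there are no errors.

$(\Leftarrow)$ Let $T'$ be an error-free tree obtained by at most $2\kappa$ exchanges. For each $f\in F$, the anchor and the target example at $\langle f\mapsto1\rangle$ differ only in $f$. So the path of the anchor contains a cut "$f\le\theta_f$" with $1\le\theta_f<H$. The input tree has no such cut. These $2\kappa$ cuts are therefore exactly the modified ones.

The anchor goes right at each modified cut and at each unmodified cut of the spine. Its path is thus the spine, and all filters are unmodified. It differs from the red guard only in $z$, so the last cut of the spine is unmodified too. Hence each cut "$f\le\theta_f$" sits at some slot $j(f)$.

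Blocking pairs and target examples pass all unmodified slots. A blocking pair with index $j$ cannot enter $K_j$, since both of its examples would reach the middle leaf. For $r\ge1$, a pair at $\langle f\mapsto r\rangle$ enters $K_{j(f)}$ exactly if $r\le\theta_f$. It follows that:

- by (B1), the slot $j(f)$ has the form $(v,f)$;
- by (B2), $\theta_f<\rho(v,f)+1$;
- by (B3), $j(x_i)<j(y_i)$, because that pair can leave the spine only at these two slots.

Write $j(x_i)=(v_i^a,x_i)$ and $j(y_i)=(v_i^b,y_i)$, and select $v_i^a$. The last item gives $a\le b$, so $\rho(v_i^b,y_i)\le\rho(v_i^a,y_i)$. Hence $\theta_f<\rho(v_i^a,f)+1$ for both $f\in\{x_i,y_i\}$.

The example at a target $u$ must leave the path of the anchor, and it can do so only at a modified cut. So $u[f]\le\theta_f$ for some $f$. Since $u[f]$ is an integer, a selected vertex covers $u$. Observation 5.1 completes the proof. ∎

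### A.3 Proof of Theorem 5.3

**Construction.** Enumerate the vertices as $v_1,\dots,v_M$, and let $r_j=M+2-j$. The features are $F$, a *clock* $c$, and three features $z,z',w$. Set $t=\kappa$ and $k=s$. Thus $d=2\kappa+4$ and $\ell=0$.

Unless stated otherwise, an example has values $o$ on $F$, $c=2M+2$, and $w=1$. Its default value in $z$ and $z'$ is $1$ if it is red and $2$ if it is blue.

An *$r$-pattern in $z$* consists of $r$ examples with $z$-values $1,\dots,r$, red for odd values and blue for even ones. An *$r$-comb in $z$* is the tree with $r$ leaves whose spine has the cuts "$z\le1$", …, "$z\le r-1$". Both notions apply to $z'$ as well. We use two properties.

- **(K1)** With alternating leaf colors, an $r$-comb correctly classifies every example whose value lies in $[r]$ and whose color matches the parity of this value as above.
- **(K2)** Under any thresholds and leaf colors, an $r$-comb misclassifies a member of an $(r+1)$-pattern. Indeed, its leaves correspond to intervals, so one leaf receives two consecutive values.

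*Examples.* We create the following.

- A heavy blue *anchor* with default values, and a heavy red *guard* that differs from it only by $w=0$.
- A heavy red example at each target.
- For $j\in[0,M]$, the *heavy timer* $j$: a heavy $(j+2)$-pattern in $z$ with $c=2j+1$.
- For $j\in[M]$, the *light timer* $j$: a single $(j+2)$-pattern in $z$ with $c=2j$.
- For $j\in[M]$, $f\in F$, and $a\in[p]$, the *blocker* $(j,f,a)$: a heavy $(r_j+1)$-pattern in $z'$ at $\langle f\mapsto a\rangle$. It has $c=2j$ if $a\le\rho(v_j,f)$, and $c=2j+1$ otherwise.
- For $j\in[M]$ and $f\in F$, the *dummy* $(j,f)$: a single $r_j$-pattern in $z'$ at $\langle f\mapsto j-M\rangle$.

We call $j$ the *index* of a timer, blocker, or dummy. The color of every example except the guard matches the parity of both its $z$-value and its $z'$-value.

*Input tree.* For $j=1,\dots,M$, the spine has a cut $C_j$ followed by one cut $P_{j,f}$ for each $f\in F$. It ends with a cut $C_{M+1}$ and a final cut "$w\le0$" with two leaves.

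- $C_j$ is "$c\le2j-1$", and its left subtree is a $(j+1)$-comb in $z$.
- $P_{j,f}$ is "$f\le j-M$", and its left subtree is an $r_j$-comb in $z'$.

The heavy timer $j-1$ fills the comb of $C_j$, and the dummy $(j,f)$ fills that of $P_{j,f}$. The guard and the anchor fill the last two leaves. So the tree is reasonable. Note that the members of a pattern travel together along the spine under any thresholds.

**Correctness.**

$(\Rightarrow)$ Let $S$ be a multicolored independent set. For each $v_j\in S$, set the threshold of $C_j$ to $2j$ and that of each $P_{j,f}$ to $\rho(v_j,f)$. No threshold decreases. Color the leaves of every comb alternately.

All timers and blockers leave the spine at $C_{M+1}$ at the latest, and the dummy $(j,f)$ at $P_{j,f}$ at the latest. All target examples leave by Observation 5.1. Exactly the anchor and the guard reach the final cut, which separates them. It remains to count the errors in the combs, using (K1).

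Every example with $c\le2j-1$ has $z\le j+1$. Among those with $c=2j$, only one has a larger $z$-value, namely the last member of the light timer $j$. So the comb of $C_j$ makes at most one error if $C_j$ was changed, and none otherwise.

Now consider the comb of $P_{j,f}$. The only examples with $z'>r_j$ belong to dummies of index less than $j$ or to blockers of index at most $j$. Those dummies have already left the spine. If $v_j\notin S$, the threshold is at most $0$, so no blocker enters. If $v_j\in S$, all blockers with $c\le2j$ have left as well. A remaining blocker of index at most $j$ has index $j$ and $c=2j+1$. Its value in $f$ exceeds $\rho(v_j,f)$, so it does not enter. Thus this comb makes no error.

In total there are at most $\kappa=t$ errors.

$(\Leftarrow)$ Consider a solution. The anchor and the guard differ only in $w$, so they reach the final cut. Hence every $C_j$ has a threshold below $2M+2$, and every $P_{j,f}$ has a threshold below $H$. In particular, timers pass all cuts $P_{j,f}$.

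Let $\theta_j$ be the threshold of $C_j$. We show by induction that

$$\theta_j<2j+1\qquad\text{for all } j\in[M].\tag{2}$$

All earlier clock thresholds are below $2j-1$, so both timers of index $j$ reach $C_j$. By (K2), the heavy one cannot enter the comb, which gives (2). If $\theta_j\ge2j$, the light one enters the comb and causes an error. Therefore $S=\{v_j:\theta_j\ge2j\}$ has at most $\kappa$ elements.

Let $u$ be a target. Its example cannot reach the final cut, where it would join the anchor. It passes all clock cuts, so it leaves the spine at some $P_{j,f}$. Put $a=u[f]$. The threshold of $P_{j,f}$ is at least $a$ and below $H$, so $a\in[p]$. All earlier cuts in $f$ have thresholds below $a$.

Consider the blocker $(j,f,a)$. None of the cuts in features of $F$ before $P_{j,f}$ can remove it from the spine, and by (2) neither can $C_1,\dots,C_{j-1}$. If it passed $C_j$, it would enter the comb of $P_{j,f}$, contradicting (K2). So it leaves at $C_j$.

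By (2), its clock value is then $2j$, and $\theta_j\ge2j$. This means $a\le\rho(v_j,f)$ and $v_j\in S$. Hence $S$ covers every target and is a multicolored independent set by Observation 5.1. ∎
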